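# Exact Local Efficient Sets for Bi-objective Sample-Path Problems with Linear Noise in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

We introduce Retrospective Brownian Local Enumeration (R-BLE), an algorithm that finds an exact local efficient set of a bi-objective sample-path problem in quasi-polynomial time with high probability. The guarantee has three requirements. Each objective is a polynomially bounded integer-valued function plus a random linear function of polynomially bounded integer features that identify the decision. Neighborhood moves change these data in only polynomially many ways. The random coefficients have polynomial size, and their law is stable under inverse-polynomial shifts. The feasible set is otherwise arbitrary, and the returned set has polynomial size. Examples include linear objectives on integer lattices with black-box constraints and the bi-objective traveling salesman problem with 2-opt moves, each with normally perturbed coefficients. R-BLE reaches the given sample path through an artificial Brownian sequence of warm-started problems. Without noise, every algorithm can be forced to make exponentially many oracle calls. With noise but without the warm starts, local enumeration under a bad pivot rule takes superpolynomial time, of order at least $2^{\Omega(\sqrt q)}$ in dimension $q$, even for two linear objectives on the unconstrained binary cube.

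*Key words*: multi-objective simulation optimization, retrospective approximation, Pareto local search, smoothed analysis

## 1. Introduction

We study the work needed to find a local efficient set (LES) for two objectives. An LES is a set of mutually nondominated decisions that dominates all of its other neighbors. It is the target of the simulation optimization algorithms MO-COMPASS (Li et al. 2015) and R-PεRLE (Cooper et al. 2018), and of Pareto local search in combinatorial optimization (Paquete et al. 2004, 2007).

Cooper et al. (2018) use retrospective approximation (RA): they solve a sequence of sample-path problems and start each from the solution of its predecessor. Their solver relaxes the definition of an LES, and their convergence analysis assumes that its search budget eventually stops binding. They leave open how much search a sample-path problem requires when the feasible set is exponentially large, and whether warm starts can reduce that amount.

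A sample-path problem is a randomly perturbed deterministic problem, so these questions belong to smoothed analysis (Spielman and Teng 2004). Three lines of work come closest to answering them. (a) The global efficient set of a perturbed linear problem has polynomial expected size (Beier et al. 2007, Moitra and O'Donnell 2012, Brunsch and Röglin 2015). Computing that set still requires further structure, such as a dynamic program. (b) Many single-objective local searches have polynomial or quasi-polynomial smoothed running time (Englert et al. 2014, Etscheid and Röglin 2017, Giannakopoulos et al. 2024). The proofs show that every move, or every short sequence of moves, makes noticeable progress. With two objectives, a search can continue without improving on any point it has seen. (c) The dominated volume (Zitzler and Thiele 1999) yields complexity bounds for multi-objective direct search under a sufficient-decrease condition (Custódio et al. 2021, Liuzzi and Lucidi 2025). Those bounds concern approximate solutions.

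To our knowledge, no subexponential bound was known for finding an exact LES of two perturbed linear objectives on a general feasible set. We prove a quasi-polynomial bound.

### 1.1. Contributions

The results are as follows.

1. Under the structural and noise assumptions of §5.1, R-BLE returns an exact LES of polynomial size in time $Q^{O(\log Q)}$ with probability $1-O(1/Q)$. Here $Q$ bounds the parameters in those assumptions (Theorem 1). The result holds for every pivot rule and every initial point chosen independently of the sample path.
2. Along a Brownian sequence of bi-objective problems, the stored nondominated set has polynomial size at a typical time (Lemma 2). The size bounds cited above do not apply, because the search selects its points after seeing the perturbation.
3. Without noise, finding an LES takes exponentially many oracle calls. With noise, there are an instance, an initial point, and a pivot rule for which direct local enumeration takes $2^{\Omega(\sqrt q)}$ steps, while R-BLE takes $q^{O(\log q)}$ (Theorem 2).

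Several ingredients have precedents. Lemma 1 uses the expected-improvement calculation familiar from ranking and selection (Frazier et al. 2008). The length doubling in Lemma 4 is modeled on the isolation argument of Fenner et al. (2016) for perfect matchings. Theorem 2(b) builds a counter from random subset sums, as Michel and Scott (2024) do for a single-objective 3-flip search.

### 1.2. Notation and Terminology

The Euclidean norm is $\|\cdot\|$, total variation distance is $d_{TV}$, and $\mathbf 1=(1,1)$. Inequalities between vectors hold componentwise. Sums and differences of sets are taken elementwise. Constants hidden by $O(\cdot)$ are absolute unless stated otherwise.

## 2. Problem Context: Bi-objective Sample-Path Problems

Let $\mathcal X\subset\mathbb Z^q$ be finite, and give each $x\in\mathcal X$ a neighborhood $\mathcal N(x)\subseteq\mathcal X$. The usual lattice choice $\mathcal N_a(x)$ consists of the feasible points within distance $a$ of $x$. For $w=(w_1,w_2)\in\mathbb R^p\times\mathbb R^p$, we minimize $G=(G_1,G_2)$, where

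$$G_k(x;w)=c_k(x)+w_k\cdot y_k(x),\qquad k=1,2. \tag{1}$$

We call $y_k(x)\in\mathbb R^p$ a feature vector. If one simulation replication returns $G(x;\xi)$, then the sample-path problem under common random numbers has objective $G(\cdot;W)$, where $W$ is the sample mean of the replications of $\xi$.

### 2.1. Optimality Concepts

Fix $w$. A point $x$ *weakly dominates* $z$ if $G(x;w)\le G(z;w)$, and *dominates* $z$ if, in addition, the two vectors differ. Let $\operatorname{Eff}(\mathcal S,w)$ be the set of points of $\mathcal S$ that no point of $\mathcal S$ dominates.

**Definition 1** (see Cooper et al. 2018). A nonempty set $\mathcal L\subseteq\mathcal X$ is an *LES* if (a) no member is dominated by one of its neighbors, (b) no member dominates another, and (c) every neighbor of a member belongs to $\mathcal L$ or is dominated by a member.

### 2.2. Problem Statement

Given a realization of $W$ and a point $x_0\in\mathcal X$ chosen independently of $W$, we seek an LES of $G(\cdot;W)$. An oracle call at $x$ reports whether $x$ is feasible and, if so, returns $\mathcal N(x)$ and the values $c_k(x)$ and $y_k(x)$. Running time counts oracle calls, real arithmetic operations, random variates, and calls to the pivot rule defined next.

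## 3. Solution Context: Local Enumeration

A *violation* of $\mathcal S$ at $w$ is a pair $(x,z)$ such that $x\in\operatorname{Eff}(\mathcal S,w)$, $z\in\mathcal N(x)$, and no point of $\mathcal S$ weakly dominates $z$. A *pivot rule* is a measurable function of $(\mathcal S,w)$ that selects a violation whenever one exists.

Local enumeration (LE) removes violations one at a time. It is a form of Pareto local search, without the relaxation used by Cooper et al. (2018). Dominated points remain stored, since they may become nondominated when $w$ changes.

**Algorithm 1:** $\operatorname{LE}(\mathcal S,w,L)$

1. While $\mathcal S$ has a violation at $w$ and fewer than $L$ points have been inserted, let the pivot rule select a violation $(x,z)$. Insert $z$ into $\mathcal S$, and call $x$ its *parent*.
2. Return $\mathcal S$.

Suppose that distinct feasible points have distinct objective vectors and that $\mathcal S\neq\emptyset$ has no violation. Then $\operatorname{Eff}(\mathcal S,w)$ is an LES. Indeed, every neighbor of a member is weakly dominated by a stored point, hence by a member. This gives condition (c). Condition (b) is immediate, and (a) follows by transitivity.

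## 4. The Main Algorithm: R-BLE for Two Objectives

R-BLE is an RA scheme in which the earlier problems are artificial. They lie on a short Brownian path that ends at $W$, so they require no further replications of $\xi$. The length of the path is random, which makes the last iteration behave like a typical one.

For a power of two $Q\ge2$, set

$$s=Q^{-6},\quad J=36\log_2Q,\quad r_j=Q^{-170j},\quad v_j=Q^{-14}r_j^2\quad(0\le j\le J),\quad h=v_J,\quad L=Q^{56}. \tag{2}$$

**Algorithm 2:** R-BLE, with inputs $x_0$, $W$, and $Q$

1. Draw $\nu^*$ uniformly from $\{s/h+1,\dots,2s/h\}$, and set $\tau=\nu^*h$.
2. Independently sample a standard Brownian motion $B$ in $\mathbb R^{2p}$ at the times $h,2h,\dots,\tau$.
3. Set $\mathcal S_0=\{x_0\}$. For $\nu=1,\dots,\nu^*$, set
$$\mathcal S_\nu=\operatorname{LE}\big(\mathcal S_{\nu-1},\,W-B(\tau)+B(\nu h),\,L\big).$$
4. Return $\operatorname{Eff}(\mathcal S_{\nu^*},W)$ if it is an LES. Otherwise, report failure.

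The exponents in (2) are chosen to keep the proofs short and are not intended for implementation.

## 5. Finite-Time Behavior

We first state the assumptions, then bound the work of R-BLE, and finally give two lower bounds. All proofs appear in the appendices.

### 5.1. Preliminaries and Assumptions

Let $\psi(x)=(c_1(x),c_2(x),y_1(x),y_2(x))$, and define the *move set*

$$\mathcal V=\{\psi(z)-\psi(x):x\in\mathcal X,\ z\in\mathcal N(x)\}\cup\{0\}.$$

**Assumption 1.** For $k=1,2$, the function $c_k$ is integer-valued and $y_k:\mathcal X\to\mathbb Z^p$ is injective. Moreover, $|c_k(x)|\le K$ and $\|y_k(x)\|\le K$ for all $x$, and $|\mathcal V|\le M$.

**Assumption 2.** We have $\mathbb E\|W\|<\infty$ and $d_{TV}(W,W+u)\le\phi\|u\|$ for all $u\in\mathbb R^{2p}$.

Assumption 1 implies $|\mathcal N(x)|\le M$. It holds with polynomial $M$ in the following cases.

(a) *Lattice problems.* Let $y_k(x)=x$, let $\mathcal X$ be any set of lattice points of norm at most $K$, and use $\mathcal N_a$ with fixed $a$. For arbitrary integer-valued $c_k$ bounded by $K$, we may take $M=(4K+1)^2(2q+1)^{\lfloor a^2\rfloor}$.

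(b) *Sums of random tables.* Suppose each variable has at most $b$ values and appears in at least one and at most $\kappa$ tables, and each table reads at most $\kappa$ variables, with $\kappa$ fixed. Let $c_k=0$, and let $y_1=y_2$ indicate the table entries in use. For $\mathcal N_1$, we may take $M=2qb^{\kappa^2}+1$.

(c) *Traveling salesman problems.* Let $c_k=0$, and let $y_k$ be the edge indicator of a tour. For $\kappa$-opt moves with fixed $\kappa$, we may take $M=(p+1)^{2\kappa}$.

Assumption 2 allows dependence within and between the objectives. It holds with $\phi=1/\sigma$ for a normal vector with covariance at least $\sigma^2I$. It holds with $\phi=\phi_0\sqrt{2p}$ for independent integrable coordinates with unimodal densities bounded by $\phi_0$. If one replication satisfies it with constant $\phi$, then the mean of $n$ independent replications satisfies it with constant $n\phi$, as one sees by shifting a single summand.

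Throughout §5.1, §5.2, and their proofs, let Assumption 1 hold, and let

$$Q\ge\max\{p,K,M,\phi,\mathbb E\|W\|\}. \tag{3}$$

In the lemmas, $Q$ also exceeds a sufficiently large absolute constant.

We analyze a *forward process*. Fix $w^0$ with $\|w^0\|\le Q^2$, and put $w(t)=w^0+B(t)$. Starting from $\mathcal S_0=\{x_0\}$, let

$$\mathcal S_\nu=\operatorname{LE}(\mathcal S_{\nu-1},w(\nu h),L)\qquad\text{for all }\nu\ge1.$$

Set $\mathcal S(0)=\mathcal S_0$ and $\mathcal S(t)=\mathcal S_{\nu-1}$ for $(\nu-1)h<t\le\nu h$. The time $\tau=\nu^*h$ is independent of this process. Thus $\mathcal S(\tau)$ is the warm start of iteration $\nu^*$. We call the points inserted during that iteration *new*.

Progress is measured by area. With $R=2Q^3$, define

$$\mathcal U(\mathcal S,w)=\{u\in\mathbb R^2:G(x;w)\le u\text{ for some }x\in\mathcal S\},$$

and let $H(\mathcal S,w)$ be the area of $\mathcal U(\mathcal S,w)\cap(-\infty,R]^2$. The first lemma says that near-ties in the ε-constraint problems turn into area when the coefficients are perturbed.

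**Lemma 1.** (a) $H$ is nondecreasing in $\mathcal S$, convex in $w_1$ for fixed $w_2$, and convex in $w_2$ for fixed $w_1$.

(b) Let $\mathcal S\subseteq\mathcal S'$ and $0<r\le1$, and suppose $|G_k(x;w)|\le R-1$ for all $x$ and $k$. Call a level $\varepsilon\le R$ *contested* if there is a $z\in\mathcal S'$ with $G_2(z;w)\le\varepsilon$ such that the problem

$$\text{minimize } G_1(x;w)\quad\text{subject to } x\in\mathcal S,\ G_2(x;w)\le\varepsilon \tag{4}$$

is infeasible or has a minimizer $x^*\ne z$ with $G_1(z;w)\le G_1(x^*;w)+r$. If a set of levels of Lebesgue measure $\ell$ is contested and $Z\sim N(0,r^2I_{2p})$, then

$$\mathbb EH(\mathcal S',w+Z)\ge H(\mathcal S,w)+r\ell/13.$$

The same holds with the objectives exchanged.

### 5.2. Complexity of R-BLE

A step of size $r$ in the nondominated staircase generates area of order $r^2$ in time $r^2$. It therefore generates area at a rate that does not vanish with $r$. Because the total area is limited, few steps of any given size can be present at a typical time.

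**Lemma 2.** For each $v\in\{0,v_1,\dots,v_J\}$,

$$\mathbb P\big\{|\operatorname{Eff}(\mathcal S(\tau-v),w(\tau-v))|>Q^{18}\big\}=O(Q^{-3/2}).$$

List the points of $\operatorname{Eff}(\mathcal S(t),w(t))$ as $x^1,\dots,x^n$ in increasing order of $G_1$. The *corners* at time $t$ form the set

$$\mathcal C(t)=\big\{\big(G_1(x^{i+1};w(t)),\,G_2(x^i;w(t))\big):1\le i<n\big\}.$$

The next lemma shows that earlier corners predict where all new points will lie.

**Lemma 3.** For each $j\in\{1,\dots,J\}$, the following hold together with probability $1-O(Q^{-2})$:

(a) $\|B(\tau)-B(\tau-v_j)\|\le r_j/(4Q)$;

(b) for every new point $z$, the vector $G(z;w(\tau))$ is within $\ell_\infty$-distance $2Q^{14}r_j$ of $\mathcal C(\tau-v_j)$.

A search could still travel among a few corners for exponentially many steps. We exclude this by combining the predictions at all $J$ scales. Each scale doubles the length of the search paths whose displacements we can count.

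**Lemma 4.** With probability $1-O(1/Q)$, we have $|\operatorname{Eff}(\mathcal S(\tau),w(\tau))|\le Q^{18}$ and there are at most $Q^{55}$ new points.

**Theorem 1.** *Let Assumptions 1 and 2 hold for the bi-objective problem (1), and let $Q\ge2$ be a power of two satisfying (3). For every pivot rule and every $x_0$ independent of $W$:*

*(a) R-BLE stops in time $Q^{O(\log Q)}$.*

*(b) With probability $1-O(1/Q)$, taken over $W$ and the algorithm's random choices, R-BLE returns an exact LES of $G(\cdot;W)$ with at most $Q^{56}$ points.*

To obtain failure probability $\delta$, enlarge $Q$ to a sufficiently large constant multiple of $1/\delta$, if necessary. In each example of §5.1, the resulting time is quasi-polynomial in the stated size parameters, $\phi$, $\mathbb E\|W\|$, and $1/\delta$.

### 5.3. The Roles of Noise and Warm Starts

With one objective, our assumptions make ordinary descent fast. Assumption 2 and a union bound over $\mathcal V$ show that, with probability at least $1-2M\phi\eta$, every move to a different point changes the objective by more than $\eta$. Part (b) below shows that no comparable bound holds for all pivot rules with two objectives.

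**Theorem 2.** *Let $c_k=0$ and $y_k(x)=x$, and use $\mathcal N_1$ neighborhoods.*

*(a) There are a fixed $w\in[-3,3]^{2(q+1)}$ and a family of feasible sets in $\{0,1\}^{q+1}$, each having a singleton as its only LES, with the following property. Every algorithm that finds the LES with probability at least $1/2$ on each member of the family makes at least $2^{q-1}-1$ oracle calls in the worst case.*

*(b) Let $q=64m^2$, $\mathcal X=\{0,1\}^q$, and $x_0=0$. There are a vector $\mu\in\mathbb Z^q$ with $\|\mu\|_\infty\le q$ and a pivot rule such that, for $W\sim N((\mu,-\mu),(2q)^{-2}I)$, the run $\operatorname{LE}(\{x_0\},W,\infty)$ stores at least $2^{\sqrt q/64}$ points with probability tending to one as $m\to\infty$.*

Theorem 1 applies to the instance in part (b) with $Q$ polynomial in $q$. From the same initial point and with the same pivot rule, R-BLE succeeds with high probability in time $q^{O(\log q)}$.

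## 6. Concluding Remarks

For two objectives with linear noise and a polynomial move set, a suitable sequence of warm starts finds an exact sample-path LES in quasi-polynomial time. The result does not cover a general simulation oracle, and it does not bound the running time of R-PεRLE itself.

Two questions remain open. The first is whether polynomial time is possible; our proof loses a polynomial factor at each of $O(\log Q)$ scales. The second concerns $d\ge3$ objectives. There, a step of size $r$ generates volume of order $r^d$ in time $r^2$, so the argument for Lemma 2 no longer gives a bound independent of $r$.

# Appendices

## A. Proof of Lemma 1

*Proof of Part (a).* Let $f(\varepsilon)$ be the optimal value of (4), with $f(\varepsilon)=\infty$ if the problem is infeasible. Then

$$H(\mathcal S,w)=\int_{-\infty}^R(R-f(\varepsilon))^+\,d\varepsilon.$$

For fixed $w_2$, the integrand is a maximum of affine functions of $w_1$, so it is convex. Convexity in $w_2$ follows by symmetry, and monotonicity in $\mathcal S$ is clear.

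*Proof of Part (b).* Write $Z=(Z_1,Z_2)$. By Jensen's inequality in $Z_2$, it suffices to prove the bound when only $w_1$ is perturbed. Feasibility at each level is then unchanged, and we compare integrands.

By Jensen's inequality and $\mathcal S\subseteq\mathcal S'$, the expected integrand does not decrease at any level. At a contested level where (4) is infeasible, it rises from zero to at least $R-G_1(z;w)\ge1\ge r$.

At any other contested level, taking the better of $x^*$ and $z$ after the perturbation shows that the expected increase is at least

$$\mathbb E\big(G_1(x^*;w)-G_1(z;w)+Z_1\cdot(y_1(x^*)-y_1(z))\big)^+.$$

Assumption 1 gives $\|y_1(x^*)-y_1(z)\|\ge1$. The displayed expectation is therefore at least $r\,\mathbb E(\zeta-1)^+>r/13$, where $\zeta$ is standard normal. Integrating over the levels completes the proof. □

*Consequences for the forward process.* Let $(\mathcal F_t)$ be the filtration of $B$. When a time is random and independent of $B$, we condition on its value before using this filtration. Write $H(t)=H(\mathcal S(t),w(t))$ and $\mathcal U(t)=\mathcal U(\mathcal S(t),w(t))$. At each fixed $t>0$, distinct feasible points differ in both objectives almost surely.

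Call $t\le4s$ *regular* if $\|B(t)\|\le1$. By Markov's inequality, this fails with probability at most $2pt\le8Q^{-5}$. At a regular time, $|G_k(x;w(t))|\le Q^3+2Q\le R-1$ for all $x$ and $k$.

Lemma 1(a) gives $\mathbb E[H(t+v)\mid\mathcal F_t]\ge H(t)$ for $v\ge0$. Also, $0\le H(t)\le(4Q^3+Q\|B(t)\|)^2$. Hence $\mathbb EH(t)$ is nondecreasing and is $O(Q^6)$ on $[0,4s]$.

Let $v\le s$ be a multiple of $h$. Average over the $s/h$ values of $\tau$. Each one-step increment of $\mathbb EH$ is counted at most $v/h$ times, so

$$\mathbb E[H(\tau+v)-H(\tau)]=O(Q^{12})v,\qquad \mathbb E[H(\tau)-H(\tau-v)]=O(Q^{12})v. \tag{5}$$

Similarly, suppose $T\in[0,3s]$ is independent of $B$ and has density at most $Q^2/s$. For every $v\in[0,s]$,

$$\mathbb E[H(T+v)-H(T)]\le\frac{Q^2}{s}\int_0^{3s}\mathbb E[H(t+v)-H(t)]\,dt=O(Q^{14})v. \tag{6}$$

## B. Proof of Lemma 2

*Proof.* Let $\theta$ be independent and uniform on $[0,h/Q^2]$, and put $T=\tau-v-\theta$. Then $s/2\le T\le2s$, and the density of $T$ is at most $Q^2/s$. We first bound the number of efficient points at time $T$.

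List these points as $x^1,\dots,x^n$ in increasing order of $G_1$, suppressing $w(T)$ from the notation. For $1<i<n$, let

$$\alpha_i=G_1(x^{i+1})-G_1(x^i),\qquad \beta_i=G_2(x^{i-1})-G_2(x^i),\qquad \gamma_i=\max\{\alpha_i,\beta_i\}.$$

Suppose $T$ is regular, and let $0<r\le\sqrt s$. At the levels $\varepsilon\in[G_2(x^i),G_2(x^{i-1}))$, the minimizer of (4) over $\mathcal S(T)$ is $x^i$. If $\alpha_i\le r$, these levels are contested by $z=x^{i+1}$. The intervals are disjoint, so Lemma 1(b) and its symmetric version give

$$\mathbb E[H(T+r^2)-H(T)\mid\mathcal F_T]\ge\frac r{13}\max\Big\{\sum_{i:\alpha_i\le r}\beta_i,\ \sum_{i:\beta_i\le r}\alpha_i\Big\}\ge\frac{r^2n_r}{52},$$

where $n_r=|\{i:r/2<\gamma_i\le r\}|$. The conditional increment is nonnegative at irregular times as well. Thus (6) yields

$$\mathbb E[n_r;\ T\text{ regular}]=O(Q^{14}).$$

There are at most $Q^2$ powers of two $r$ with $2^{-Q^2}<r\le\sqrt s$. Together they contribute $O(Q^{16})$ indices in expectation.

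At a regular time, $\sum_i\gamma_i\le4R$. Hence at most $4R/\sqrt s=8Q^6$ indices have $\gamma_i>\sqrt s$.

Each index with $\gamma_i\le2^{-Q^2}$ gives a different pair of feasible points whose first objectives differ by at most $2^{-Q^2}$. Given $T$, the difference for any fixed pair is normal with variance at least $s/2$. Since $|\mathcal X|\le(2Q+1)^Q$, the expected number of such pairs is $O((2Q+1)^{2Q}2^{-Q^2}Q^3)=O(1)$.

Consequently, $\mathbb E[n;\ T\text{ regular}]=O(Q^{16})$, and $\mathbb P\{n>Q^{18}\}=O(Q^{-2})$.

It remains to replace $T$ by $\tau-v$. We have $\mathcal S(T)=\mathcal S(\tau-v)$, and this set is $\mathcal F_{\tau-v-h}$-measurable. Given that σ-field and $\theta$, the vectors $w(T)$ and $w(\tau-v)$ are normal with the same mean and covariances $(h-\theta)I_{2p}$ and $hI_{2p}$. The Kullback–Leibler divergence of the first law from the second is at most $p(\theta/h)^2\le Q^{-3}$. By Pinsker's inequality, the probability in question changes by at most $Q^{-3/2}$. □

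## C. Proof of Lemma 3

*Proof.* Write $r=r_j$, $v=v_j$, $t=\tau-v$, and $\Lambda=Q^{14}r\le1$. Both $v$ and $r^2$ are positive multiples of $h$ and are at most $s$. Part (a) fails with probability at most $16Q^2\cdot2pv/r^2=O(Q^{-11})$. We prove Part (b) in three steps.

*Step 1: The dominated region changes little between $t$ and $\tau$.* The random variable

$$D=H(\tau)-H(\mathcal S(t),w(\tau))$$

is nonnegative. By Lemma 1(a) and (5), $\mathbb ED\le\mathbb E[H(\tau)-H(t)]=O(Q^{12})v$. Hence $D<r^2/16$ with probability $1-O(Q^{-2})$.

Suppose this inequality holds and $\tau$ is regular. Every $x\in\mathcal S(\tau)$ then satisfies

$$G(x;w(\tau))+(r/4)\mathbf 1\in\mathcal U(\mathcal S(t),w(\tau)).$$

Otherwise the whole square $G(x;w(\tau))+[0,r/4]^2$ would contribute to $D$. Under Part (a), each objective value differs by at most $r/4$ between times $t$ and $\tau$. Therefore

$$\mathcal U(\tau)+(r/2)\mathbf 1\subseteq\mathcal U(t),\qquad \mathcal U(t)+(r/4)\mathbf 1\subseteq\mathcal U(\tau). \tag{7}$$

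*Step 2: Every new point is close to the dominated region in both directions.* We claim that, with probability $1-O(Q^{-2})$, the image $g=G(z;w(\tau))$ of every new point $z$ satisfies

$$g+(-r,\Lambda)\in\mathcal U(\tau),\qquad g+(\Lambda,-r)\in\mathcal U(\tau). \tag{8}$$

Let $A$ be the event that $\tau$ is regular and the first inclusion fails for some new $z$. On $A$, every $x\in\mathcal S(\tau)$ with $G_2(x;w(\tau))\le g_2+\Lambda$ has $G_1(x;w(\tau))>g_1-r$. Since $z\notin\mathcal S(\tau)$, all levels in $[g_2,g_2+\Lambda]$ are contested for $\mathcal S=\mathcal S(\tau)$ and $\mathcal S'=\mathcal S_{\nu^*}$.

The set $\mathcal S'$ is $\mathcal F_\tau$-measurable and is contained in $\mathcal S(\tau+r^2)$. Lemma 1(b) and (5) now give

$$\frac{r\Lambda}{13}\,\mathbb P(A)\le\mathbb E[H(\tau+r^2)-H(\tau)]=O(Q^{12})r^2.$$

Thus $\mathbb P(A)=O(Q^{-2})$. The second inclusion in (8) is symmetric.

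*Step 3: Locating a corner.* Suppose (7) and (8) hold, and put $u=g-(r/4)\mathbf 1$. Because $z$ was inserted, $g\notin\mathcal U(\tau)$. It follows that

$$u\notin\mathcal U(t),\qquad u+(0,\Lambda+r)\in\mathcal U(t),\qquad u+(\Lambda+r,0)\in\mathcal U(t).$$

Evaluate objectives at $w(t)$, and list the efficient points of $\mathcal S(t)$ in increasing order of $G_1$. Let $x^i$ be the last with $G_1(x^i)\le u_1$. The second relation shows that $x^i$ exists and that $G_2(x^i)\le u_2+\Lambda+r$. The first gives $G_2(x^i)>u_2$.

By the third relation, a later efficient point has first objective at most $u_1+\Lambda+r$. Hence $x^{i+1}$ exists and $u_1<G_1(x^{i+1})\le u_1+\Lambda+r$.

The corner $(G_1(x^{i+1}),G_2(x^i))$ therefore lies in $u+[0,\Lambda+r]^2$. Its $\ell_\infty$-distance from $g$ is at most $2\Lambda$. □

## D. Proof of Lemma 4

*Proof.* Put $P=Q^{18}$, so that $2^J=P^2$. Write $t_j=\tau-v_j$, $\Lambda_j=Q^{14}r_j$, and $\mathcal C_j=\mathcal C(t_j)$. Distances in $\mathbb R^2$ are measured in $\ell_\infty$.

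For $e=(a_1,a_2,e_1,e_2)\in\mathbb Z^{2+2p}$, define its *value* at time $t$ by

$$e[t]=\big(a_1+w_1(t)\cdot e_1,\ a_2+w_2(t)\cdot e_2\big).$$

Thus $(\psi(z')-\psi(z))[t]=G(z';w(t))-G(z;w(t))$.

*Step 1: Candidate displacements.* Let $\mathcal E_0=\mathcal V$. For $1\le j\le J$, let

$$\mathcal E_j=\big\{e\in\mathcal E_{j-1}+\mathcal E_{j-1}:\ e[t_j]\text{ is within }5\Lambda_j\text{ of }\mathcal C_j-\mathcal C_j\big\}.$$

The set $\mathcal E_j$ is $\mathcal F_{t_j}$-measurable.

Let $F_j$ be the event that $|\mathcal E_{j-1}|\le P^2$ and two distinct elements of $\mathcal E_{j-1}+\mathcal E_{j-1}$ have values within $10\Lambda_j$ of each other at time $t_j$. Condition on $\mathcal F_{t_{j-1}}$. If $|\mathcal E_{j-1}|\le P^2$, there are at most $P^8$ pairs to consider, and they are now fixed.

If the two elements of a pair have the same feature parts $(e_1,e_2)$, their values differ by a nonzero integer vector. They are then more than $10\Lambda_j$ apart. Otherwise, one coordinate of the difference is normal with variance at least $v_{j-1}-v_j\ge v_{j-1}/2$. Hence

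$$\mathbb P(F_j)\le P^8\frac{20\Lambda_j}{\sqrt{v_{j-1}}}=20\,Q^{144+21-170}=20\,Q^{-5}.$$

By Lemmas 2 and 3 and a union bound over $J=O(\log Q)$ scales, the following hold together with probability $1-O(1/Q)$:

- no event $F_j$ occurs;
- the efficient sets at times $t_1,\dots,t_J$ and $\tau$ have at most $P$ points;
- the conclusions of Lemma 3 hold for every $j$.

We work on this event for the rest of the proof.

We have $|\mathcal E_0|\le M\le P^2$. Suppose $|\mathcal E_{j-1}|\le P^2$. Since $F_j$ does not occur, each point of $\mathcal C_j-\mathcal C_j$ is within $5\Lambda_j$ of the value of at most one element of $\mathcal E_{j-1}+\mathcal E_{j-1}$. By induction,

$$|\mathcal E_j|\le|\mathcal C_j-\mathcal C_j|\le P^2,\qquad 1\le j\le J. \tag{9}$$

*Step 2: Actual displacements.* The parent relation in iteration $\nu^*$ makes the new points a forest. Its roots are the new points whose parents lie in $\mathcal S(\tau)$. Let $\mathcal D_j$ consist of all vectors $\psi(z')-\psi(z)$ such that $z$ is new and $z'$ is $z$ or a descendant at most $2^j$ generations below it.

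We claim that $\mathcal D_j\subseteq\mathcal E_j$. For $j=0$, this is the definition of $\mathcal V$. For $j\ge1$, split a path into two parts of length at most $2^{j-1}$. The induction hypothesis gives

$$\mathcal D_j\subseteq\mathcal D_{j-1}+\mathcal D_{j-1}\subseteq\mathcal E_{j-1}+\mathcal E_{j-1}.$$

If $e\in\mathcal D_j$, both endpoints of its path are new. Lemma 3(b) places $e[\tau]$ within $4\Lambda_j$ of $\mathcal C_j-\mathcal C_j$. By Lemma 3(a), $e[t_j]$ is within $r_j/2\le\Lambda_j$ of $e[\tau]$. Hence $e\in\mathcal E_j$, which proves the claim.

*Step 3: Counting.* Suppose a tree has more than $P^2$ vertices. Its first $P^2+1$ vertices, in order of insertion, lie within $P^2=2^J$ generations of its root. Because $\psi$ is injective, they give $P^2+1$ distinct elements of $\mathcal D_J$. This contradicts (9).

The parent of a root was nondominated in a superset of $\mathcal S(\tau)$, so it belongs to $\operatorname{Eff}(\mathcal S(\tau),w(\tau))$. There are thus at most $PM$ roots, and at most $P^3M\le Q^{55}$ new points. □

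## E. Proof of Theorem 1

*Proof of Part (a).* By (2), there are at most $2s/h=Q^{O(\log Q)}$ iterations, each inserting at most $L$ points. Listing violations and checking Definition 1 take time polynomial in $Q$ and the number of stored points.

*Proof of Part (b).* We may assume that $Q$ exceeds any fixed constant, since otherwise the bound is vacuous.

Consider the forward process with $\|w^0\|\le Q^2$. On the event of Lemma 4, iteration $\nu^*$ inserts fewer than $L$ points, so it ends with no violation. Almost surely, no two feasible points tie at $w(\tau)$. By §3, $\operatorname{Eff}(\mathcal S_{\nu^*},w(\tau))$ is then an LES. Each of its points is new or belongs to $\operatorname{Eff}(\mathcal S(\tau),w(\tau))$, so its size is at most $Q^{55}+Q^{18}\le Q^{56}$.

For arbitrary $w^0$, let $I(w^0,\tau,B)$ indicate that the forward process fails to give such an LES in iteration $\nu^*$. Markov's inequality gives $\mathbb P\{\|W\|>Q^2\}\le1/Q$. Since $W$ is independent of $(\tau,B)$,

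$$\mathbb E\,I(W,\tau,B)=O(1/Q).$$

R-BLE runs the same recursion with $w^0=W-B(\tau)$. Conditioning on $(\tau,B)$ and applying Assumption 2 yields

$$\mathbb E\,I(W-B(\tau),\tau,B)\le\mathbb E\,I(W,\tau,B)+\phi\,\mathbb E\|B(\tau)\|.$$

The last term is at most $Q\sqrt{4ps}\le2Q^{-3/2}$. Finally, this choice of $w^0$ gives $w(\tau)=W$, so the returned set is an LES of the original problem. □

## F. Proof of Theorem 2

*Proof of Part (a).* For $x^*\in\{0,1\}^q$, take

$$\mathcal X=(\{0,1\}^q\times\{0\})\cup\{(x^*,1)\},\qquad x_0=0,$$

with $w_1=(2^{-1},\dots,2^{-q},-3)$ and $w_2=(-2^{-1},\dots,-2^{-q},-3)$.

The points with last coordinate zero are connected and pairwise incomparable, and $(x^*,1)$ dominates all of them. An LES omitting $(x^*,1)$ would contain all of these points, by Definition 1(c). It would then violate condition (a) at $(x^*,0)$. Hence the only LES is $\{(x^*,1)\}$.

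An oracle response depends on $x^*$ only when the first $q$ coordinates of the query equal $x^*$. For uniformly random $x^*$, an algorithm making at most $n$ calls therefore succeeds with probability at most $(n+1)2^{-q}$.

*Proof of Part (b).* Put $n=32m$. Index the $q=2mn$ coordinates by $(i,l,e)$, with $1\le i\le m$, $1\le l\le n$, and $e\in\{1,2\}$. We call $i$ the block index. Define

$$a_{i,0}=a_{i,n}=0,\qquad a_{i,l}=(i-1)n+l\quad(0<l<n),\qquad \mu_{i,l,e}=a_{i,l}-a_{i,l-1}.$$

Write $W_1=\mu+Z_1/(2q)$ and $W_2=-\mu+Z_2/(2q)$, with $Z_1,Z_2$ independent standard normal vectors. With probability tending to one, $\|Z_1\|_1<2q$ and $\|Z_2\|_1<2q$. On this event, any two points with different values of $\mu\cdot x$ are incomparable.

A greedy construction and Hoeffding's inequality give a set $\mathcal K\subseteq\{1,2\}^n$ of at least $\exp(n/8)$ words, any two of which agree in at most $3n/4$ places. For $\omega\in\mathcal K$, let $\chi_{i,\omega,l}$ be the indicator vector of $\{(i,l',\omega_{l'}):l'\le l\}$. Then $\mu\cdot\chi_{i,\omega,l}=a_{i,l}$. Define

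$$Y_{i,\omega}=(Z_1\cdot\chi_{i,\omega,n},\,Z_2\cdot\chi_{i,\omega,n}),\qquad \mathcal T_i=4^{-i}\big([1,\tfrac32]\times[-\tfrac32,-1]\big).$$

Let $N_i$ count the words $\omega\in\mathcal K$ with $Y_{i,\omega}\in\mathcal T_i$, and put $\lambda_i=|\mathcal K|\operatorname{area}(\mathcal T_i)/(2\pi n)$. For large $m$,

$$\lambda_i\ge\frac{\exp(4m)\,16^{-m}}{256\pi m}\ge1.$$

Each $Y_{i,\omega}$ has law $N(0,nI_2)$, so $0.9\lambda_i\le\mathbb EN_i\le\lambda_i$. For distinct words, the correlation within each objective is at most $3/4$. Their joint density is therefore at most $(16/7)(2\pi n)^{-2}$. The second moment inequality gives

$$\mathbb P\{N_i>0\}\ge\frac{0.81\lambda_i^2}{\lambda_i+(16/7)\lambda_i^2}>\frac15.$$

Call block $i$ *good* if $N_i>0$. The blocks are independent, so at least $m/8$ are good with probability tending to one. In each good block, fix the first word $\omega$ with $Y_{i,\omega}\in\mathcal T_i$, and drop it from the notation.

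Let $\mathcal A$ consist of the points

$$\sum_{i\in\mathcal I}\chi_{i,n}\qquad\text{and}\qquad\sum_{i\in\mathcal I}\chi_{i,n}+\chi_{i',l},$$

where $\mathcal I$ is any set of good blocks, $i'\notin\mathcal I$ is good, and $0<l<n$. The set $\mathcal A$ is $\mathcal N_1$-connected, contains $0$, and has at least $2^{m/8}=2^{\sqrt q/64}$ points.

We check that its points are pairwise incomparable. It suffices to consider distinct points with equal $\mu\cdot x$. That value identifies the partial block $(i',l)$, or its absence. Their objective vectors therefore differ by $(2q)^{-1}$ times a nonempty sum $\sum_i\pm Y_i$. Since $4^{-i}>\tfrac32\sum_{j>i}4^{-j}$, the term with the smallest index determines the sign of both coordinates. These signs are opposite.

The set $\mathcal A$ is a measurable function of $W$. Use a pivot rule that selects a violation $(x,z)$ with $z\in\mathcal A$ whenever one exists. As long as the stored set is a proper subset of $\mathcal A$, connectedness and incomparability supply such a violation. LE therefore stores every point of $\mathcal A$. □
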